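# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR DOUBLY STOCHASTIC SUCCESSIVE CONVEX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the Doubly Stochastic Successive Convex approximation method (DSSC) of Mokhtari, Koppel, Scutari, and Ribeiro, which minimizes a non-convex expected loss plus a convex regularizer by sampling both data and blocks of coordinates. We give an elementary proof of its convergence theorem in the strongest form: with probability one, every limit point of the iterates is stationary. Comparing two values of the convex subproblem shows that the objective decreases, up to gradient errors, by a gap function of the current iterate. A known potential absorbs those errors, and a short deterministic argument excludes non-stationary limit points. The proof needs no martingale convergence theorem, no preliminary convergence result for the averaged gradients, and no optimality condition or continuity property for the solution of the subproblem.

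*Index Terms*— Non-convex optimization, successive convex approximation, block coordinate methods, almost sure convergence

## 1. INTRODUCTION

Fitting a regularized statistical model to a large dataset amounts to minimizing an expected loss plus a penalty. Let $x=[x_1;\dots;x_B]$ be a parameter vector in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_B\subset\mathbb R^p$, let $\theta$ be a random training example, and let $F(x):=\mathbb E[f(x,\theta)]$ be a smooth, possibly non-convex, loss. Given convex continuous penalties $g_i:\mathcal X_i\to\mathbb R$, the problem is

$$\min_{x\in\mathcal X}\;V(x):=F(x)+\sum_{i=1}^B g_i(x_i). \tag{1}$$

Write $\nabla_i$ for the gradient in block $i$. A point $x\in\mathcal X$ is *stationary* if, for all $i$ and all $y\in\mathcal X_i$,

$$\ell_i(y;x):=\nabla_iF(x)^T(y-x_i)+g_i(y)-g_i(x_i)\ \ge\ 0. \tag{2}$$

Mokhtari, Koppel, Scutari, and Ribeiro [1] introduced DSSC for (1). Their main theorem asserts almost sure convergence to stationary points along subsequences. Its proof is deferred to [2]; see also the later article [3]. A proof faces four difficulties: (a) the averaged gradient that drives the method is biased; (b) the step depends on a sampled surrogate, so it is not a function of the iterate; (c) only a random set of blocks moves; and (d) a descent estimate gives only a finite step-weighted sum, which does not by itself control every limit point.

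Earlier work has a tool for each of these. For Issue (a), the analysis in [1] relies on convergence of the averaged gradient to the true one, following Ruszczyński [4] and Yang et al. [5]. A more direct device is to add the squared gradient error to the objective. Idrees, Akhtar, and Rajawat [6] use this potential for stochastic successive convex approximation, and Gao, Rodomanov, and Stich [7] use it for proximal momentum. Both obtain bounds in expectation without block sampling. A different merit function appears in [8]. Issue (b) is commonly handled by relating the step to a stationarity residual through the optimality conditions of the subproblem [7, 8]. For Issue (c) with exact gradients, Razaviyayn et al. [9] apply the supermartingale convergence theorem. For Issue (d), one shows that the residual is Lipschitz and then excludes repeated crossings between two thresholds [9–11].

In this paper we keep the potential of [6, 7] and remove or shorten the other steps. The main observation is that a single comparison of subproblem values resolves both (b) and (c). It bounds the progress of each selected block by a quantity that is determined before any sampling takes place. Issue (d) then reduces to the fact that a sequence cannot escape from near the center of a ball if its remaining steps from that ball have small total length. We recall the method (Section 2), prove the theorem (Section 3), compare the argument with earlier ones (Section 4), and conclude (Section 5).

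## 2. ALGORITHM DEVELOPMENT

The method and Assumptions 1–4 are those of [1]. Around a point $x$, DSSC replaces the sample loss, viewed as a function of block $i$, by a surrogate $\tilde f_i(\,\cdot\,;x,\theta)$. The gradient of the surrogate in its first argument is denoted by $\nabla\tilde f_i$.

**Assumption 1.** *For every $i$ and $\theta$:*

*(a) $\tilde f_i(\,\cdot\,;x,\theta)$ is convex and differentiable for each $x\in\mathcal X$;*

*(b) $\nabla\tilde f_i(x_i;x,\theta)=\nabla_if(x,\theta)$ for each $x\in\mathcal X$;*

*(c) $\nabla\tilde f_i(y;x,\theta)$ is $\Gamma$-Lipschitz in $y\in\mathcal X_i$ and in $x\in\mathcal X$.*

The statement of (c) in [1] does not name the variables. Remark 1 explains the reading used here.

### 2.1. The DSSC iteration

Fix $x^0\in\mathcal X$, $d^{-1}\in\mathbb R^p$, constants $\tau_i>0$, and deterministic sequences $\rho^t>0$ and $\gamma^t\in(0,1]$. Iteration $t$ draws a uniformly random set $\mathcal I^t$ of $I$ blocks, independently of the past. Each block is thus selected with probability $r:=I/B$. A selected block receives a mini-batch $\Theta_i^t$ of $L$ fresh samples of $\theta$, and a function evaluated at $\Theta_i^t$ means its average over that mini-batch. For $i\in\mathcal I^t$, the updates are

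$$\hat x_i^{t+1}=\operatorname*{argmin}_{y\in\mathcal X_i}\Big\{\rho^t\tilde f_i(y;x^t,\Theta_i^t)+(1-\rho^t)(d_i^{t-1})^T(y-x_i^t)+g_i(y)+\frac{\tau_i}{2}\|y-x_i^t\|^2\Big\}, \tag{3}$$

$$d_i^t=(1-\rho^t)d_i^{t-1}+\rho^t\nabla_if(x^t,\Theta_i^t), \tag{4}$$

$$x_i^{t+1}=(1-\gamma^{t+1})x_i^t+\gamma^{t+1}\hat x_i^{t+1}. \tag{5}$$

For $i\notin\mathcal I^t$, we have $d_i^t=d_i^{t-1}$ and $x_i^{t+1}=x_i^t$.

## 3. CONVERGENCE ANALYSIS

Let $\mathcal F^t$ be the sigma-algebra generated by the draws made before iteration $t$, so that $x^t$ and $d^{t-1}$ are $\mathcal F^t$-measurable. As in [1], sample gradients are unbiased, that is, $\mathbb E[\nabla f(x,\theta)]=\nabla F(x)$, and the following conditions hold.

**Assumption 2.** *Each $\mathcal X_i$ is a compact convex set.*

**Assumption 3.** *For every $i$ and $t$, a fresh sample $\theta$ satisfies $\mathbb E[\|\nabla_if(x^t,\theta)-\nabla_iF(x^t)\|^2\mid\mathcal F^t]<\infty$.*

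**Assumption 4.** *Both $\gamma^t$ and $\rho^t$ are square summable but not summable, and $\gamma^t/\rho^t\to0$.*

Let $D$ be the diameter of $\mathcal X$. We record three immediate consequences of the assumptions.

- By Assumption 1(b)–(c), each $\nabla_if(\cdot,\theta)$ is $2\Gamma$-Lipschitz. Hence $\nabla F$ is Lipschitz with constant $\Lambda:=2\Gamma\sqrt B$.
- Since $\|\nabla_if(x,\theta)-\nabla_if(x^0,\theta)\|\le2\Gamma D$, Assumption 3 at $t=0$ bounds the variance of $\nabla_if(x,\theta)$ by a constant $\sigma^2$, for all $i$ and $x\in\mathcal X$. Mini-batch averages obey the same bound.
- By Assumption 1, the linearization remainder of a surrogate satisfies

$$0\le\tilde f_i(y;x,\theta)-\tilde f_i(x_i;x,\theta)-\nabla_if(x,\theta)^T(y-x_i)\le\frac\Gamma2\|y-x_i\|^2. \tag{6}$$

Define the gradient error $e^t:=d^t-\nabla F(x^t)$. Define the direction $s^t$ by $s_i^t:=\hat x_i^{t+1}-x_i^t$ for $i\in\mathcal I^t$ and $s_i^t:=0$ otherwise. Then $x^{t+1}=x^t+\gamma^{t+1}s^t\in\mathcal X$ and $\|s^t\|\le D$.

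Set $\tau:=\min_i\tau_i$ and $M:=(1+\Gamma+\max_i\tau_i)/2$. We measure progress by the gap functions

$$P_i(x):=-\min_{y\in\mathcal X_i}\big\{\ell_i(y;x)+M\|y-x_i\|^2\big\},\qquad P:=\sum_{i=1}^BP_i. \tag{7}$$

They are continuous by compactness, and the choice $y=x_i$ shows that $P_i\ge0$.

Assumptions 1–4 are in force in the lemmas below. The first lemma holds for every realization of the samples.

**Lemma 1.** *Write $\gamma=\gamma^{t+1}$. If $\rho^t\le1$, then*

$$V(x^{t+1})\le V(x^t)-\gamma\sum_{i\in\mathcal I^t}P_i(x^t)+\gamma\Big(\frac12\|e^t\|^2+\|e^t\|\|s^t\|-\frac\tau2\|s^t\|^2\Big)+\frac{\Lambda D^2}{2}\gamma^2. \tag{8}$$

*Proof.* Drop the time indices and let $i\in\mathcal I$. By (4), the function minimized in (3) equals, up to an additive constant,

$$h(y)=\ell_i(y;x)+e_i^T(y-x_i)+\frac{\tau_i}{2}\|y-x_i\|^2+\rho R(y),$$

where $R$ is the mini-batch average of the remainder in (6). For every $y\in\mathcal X_i$,

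$$\ell_i(\hat x_i;x)+e_i^Ts_i+\frac\tau2\|s_i\|^2\ \le\ h(\hat x_i)\ \le\ h(y)\ \le\ \ell_i(y;x)+M\|y-x_i\|^2+\frac12\|e_i\|^2. \tag{9}$$

The first inequality uses $R\ge0$. The last uses (6) and $2e_i^T(y-x_i)\le\|e_i\|^2+\|y-x_i\|^2$. Minimizing over $y$ gives

$$\ell_i(\hat x_i;x)\le-P_i(x)+\frac12\|e_i\|^2-e_i^Ts_i-\frac\tau2\|s_i\|^2. \tag{10}$$

Since $\nabla F$ is $\Lambda$-Lipschitz and each $g_i$ is convex,

$$V(x+\gamma s)\le V(x)+\gamma\sum_{i\in\mathcal I}\ell_i(\hat x_i;x)+\frac{\Lambda D^2}{2}\gamma^2.$$

Substituting (10) and using $-e^Ts\le\|e\|\|s\|$ proves (8). ∎

The second lemma shows that averaging contracts the gradient error, even though only some blocks are refreshed.

**Lemma 2.** *Write $\gamma=\gamma^{t+1}$ and $\rho=\rho^{t+1}$. If $\rho\le1$, then*

$$\mathbb E\big[\|e^{t+1}\|^2\mid\mathcal F^{t+1}\big]\le(1-r\rho)\|e^t\|^2+2\Lambda\gamma\|e^t\|\|s^t\|+\Lambda^2D^2\gamma^2+I\sigma^2\rho^2. \tag{11}$$

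*Proof.* The vector $a:=d^t-\nabla F(x^{t+1})$ is $\mathcal F^{t+1}$-measurable. If $i\notin\mathcal I^{t+1}$, then $e_i^{t+1}=a_i$. Otherwise $e_i^{t+1}=(1-\rho)a_i+\rho\xi_i$, where $\xi_i$ is the mini-batch gradient noise. Given $\mathcal F^{t+1}$ and $\mathcal I^{t+1}$, this noise has mean zero and second moment at most $\sigma^2$. Therefore

$$\mathbb E\big[\|e^{t+1}\|^2\mid\mathcal F^{t+1}\big]\le\big(1-r+r(1-\rho)^2\big)\|a\|^2+I\sigma^2\rho^2\le(1-r\rho)\|a\|^2+I\sigma^2\rho^2.$$

Now square the bound $\|a\|\le\|e^t\|+\Lambda\gamma\|s^t\|$, and use $\|s^t\|\le D$ and $0\le1-r\rho\le1$. ∎

The last lemma is deterministic and passes from a finite weighted sum to all limit points.

**Lemma 3.** *Let $\{x^t\}\subset\mathcal X$ satisfy $\|x^{t+1}-x^t\|\le D\gamma^{t+1}$ and $\sum_t\gamma^{t+1}P(x^t)<\infty$. Then every limit point of $\{x^t\}$ is stationary.*

*Proof.* Suppose that a limit point $\bar x$ has $\ell_i(z;\bar x)<0$ for some $i$ and $z\in\mathcal X_i$. For $y=\bar x_i+\lambda(z-\bar x_i)$ with $\lambda>0$ small, convexity gives

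$$\ell_i(y;\bar x)+M\|y-\bar x_i\|^2\le\lambda\,\ell_i(z;\bar x)+\lambda^2MD^2<0.$$

Thus $P(\bar x)>0$, and $P$ is bounded away from zero on some ball $U=\{x\in\mathcal X:\|x-\bar x\|<\varepsilon\}$. It follows that $\sum_{t:\,x^t\in U}\gamma^{t+1}<\infty$. The tails of this series vanish and $\bar x$ is a limit point, so some $n$ satisfies

$$\|x^n-\bar x\|+D\sum_{t\ge n:\ x^t\in U}\gamma^{t+1}<\varepsilon. \tag{12}$$

In particular $x^n\in U$. If $x^n,\dots,x^m\in U$, then (12) and the triangle inequality give $x^{m+1}\in U$. Hence $x^t\in U$ for all $t\ge n$, and so $\sum_{t\ge n}\gamma^{t+1}<\infty$. This contradicts Assumption 4. ∎

The theorem follows by adding the first two lemmas and applying the third.

**Theorem 1.** *Under Assumptions 1–4, with probability one, every limit point of the sequence $\{x^t\}$ defined by (3)–(5) is a stationary point of (1).*

*Proof.* Let $w^t:=\mathbb E[V(x^t)+\|e^t\|^2]$. This number is finite, because $V$ and $\nabla F$ are bounded on $\mathcal X$ and (4) preserves square integrability. It is also at least $\min_{\mathcal X}V$. Put

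$$K:=\frac12+\frac{(1+2\Lambda)^2}{2\tau},\qquad C:=\Big(\frac\Lambda2+\Lambda^2\Big)D^2+I\sigma^2.$$

By Assumption 4, there is a $t_0$ such that $\rho^t\le1$ and $K\gamma^t\le r\rho^t$ for all $t\ge t_0$.

For $t\ge t_0$, add (8) and (11) and take expectations. Since $\mathcal I^t$ is independent of $x^t$, the sum $\sum_{i\in\mathcal I^t}P_i(x^t)$ has mean $r\,\mathbb E[P(x^t)]$. Completing the square gives

$$\frac12\|e^t\|^2+(1+2\Lambda)\|e^t\|\|s^t\|-\frac\tau2\|s^t\|^2\le K\|e^t\|^2.$$

The resulting term $K\gamma^{t+1}\|e^t\|^2$ is absorbed by $-r\rho^{t+1}\|e^t\|^2$, which leaves

$$w^{t+1}\le w^t-r\gamma^{t+1}\,\mathbb E[P(x^t)]+C\big((\gamma^{t+1})^2+(\rho^{t+1})^2\big). \tag{13}$$

The last term is summable and $w^t$ is bounded below. Summing (13) and using monotone convergence yields $\mathbb E\big[\sum_t\gamma^{t+1}P(x^t)\big]<\infty$. The series is therefore finite almost surely, and Lemma 3 applies to every realization for which it is finite. ∎

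Limit points exist by compactness, and each is the limit of a subsequence. So, on a single event of probability one, every limit point comes with a subsequence converging to a stationary point, namely that limit point itself. This gives [1, Theorem 1]. By compactness again, the distance from $x^t$ to the stationary set tends to zero almost surely.

**Remark 1.** Our reading of Assumption 1(c) agrees with [1, Lemma 1], where $\Gamma$ serves as a smoothness constant both for $F$ and for the surrogate. Requiring Lipschitz continuity only on the diagonal $y=x_i$ would make the theorem false. To see this, take one block, $\mathcal X=[-1,1]$, $g_1=0$, $f(x,\theta)=x$, and $x^0=d^{-1}=1$. Use the surrogate $y+(y-x)^2/(2x)$ when $x>0$, and $y$ otherwise. If $\gamma^{t+1}\le\rho^t$ for all $t$, a step from $x^t>0$ has length at most $\gamma^{t+1}x^t/(\tau_1x^t+\rho^t)<x^t$. The iterates stay positive, while the only stationary point is $-1$.

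## 4. COMPARATIVE ANALYSIS

The analysis outlined in [1] establishes three decrement lemmas and uses almost sure convergence of the averaged gradients. It then shows that $\liminf_t\|\hat x^{t+1}-x^t\|=0$ and finally passes to limit points. Our comparison with it rests on that outline, since we have not examined the proofs in [2, 3].

The shortest alternative we know how to assemble from the literature starts with the potential of [6, 7], adapted to sampled blocks, and ends as in [9] or [11]. The table compares that route with Section 3.

| Task | Route through earlier work | Section 3 |
|---|---|---|
| Control the biased gradient | Descent bound plus error recursion [6, Lemmas 1–2], [7, Lemmas 1–2] | The same device, in Lemmas 1–2 |
| Relate the computed step to stationarity | Separate estimate from optimality conditions [7, Lemma 4], [9, proof of Theorem 3] | No separate step, since (9) already yields $P_i$ |
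| Bound the variation of the residual | Lipschitz continuity of the best response [9, Lemma 1] | Not needed |
| Reach every limit point | Lower limit, two-threshold crossing argument, and passage to the limit [9, Theorem 1], [11, Theorem 2.1] | One ball and one induction, in Lemma 3 |

The saving comes from leaving the point $y$ free in (9). The usual choice $y=x_i$ yields a decrease in terms of $\|s_i^t\|^2$, which depends on the mini-batch, the stored gradient, and the block selection. Further work must then convert it into a statement about $x^t$. Leaving $y$ free costs one elementary inequality and yields $P_i(x^t)$, which depends on $x^t$ alone. Averaging over blocks then contributes only the factor $r$.

The individual ingredients have precedents. The potential $w^t$ is that of [6, 7], and Lemma 2 is a block version of their error recursion. The function $P$ is a composite form of Fukushima's regularized gap function [12]. Karimi, Nutini, and Schmidt [13] use it to measure the progress of exact proximal gradient and coordinate steps, and a related optimal value enters the merit function of [8]. Lemma 3 is a local form of the path-length reasoning of Bertsekas and Tsitsiklis [14], with an induction like the capture argument in [15]. Powell and Lyu [16] also argue in a neighborhood of a non-stationary limit point. Our contribution is the combination, which proves the full theorem for DSSC without the intermediate results listed above.

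The same proof gives two further facts. First, the condition $\gamma^t/\rho^t\to0$ is used only to ensure that $K\gamma^t\le r\rho^t$ eventually. The theorem therefore also holds on a single time scale, with $\gamma^t=c\rho^t$ and $0<c\le r/K$. Second, summing (13) up to time $T$ gives the rate

$$\min_{t_0\le t\le T}\mathbb E[P(x^t)]=O\Big(1\Big/\sum_{t=t_0}^{T}\gamma^{t+1}\Big).$$

## 5. CONCLUSIONS

We proved that, almost surely, all limit points of DSSC are stationary under the assumptions of [1]. The argument consists of a comparison of subproblem values, a variance computation, a telescoping sum, and an induction inside a ball. It covers general surrogates, non-smooth regularizers, random block updates, and step sizes that need not be monotone.
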